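# Column Generation for Minimum-Volume Enclosing Ellipsoids: The Cost of Discarding Interior Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the column generation method that computes the exact minimum-volume enclosing ellipsoid of a working set, discards the interior points, and adds the farthest input point. In fixed dimension $d$, starting from the Kumar–Yildirim initial set, it is known to find an $\epsilon$-core set in $O(1/\epsilon)$ iterations. We show that the exponent can be lowered in every fixed dimension, but only by an amount exponentially small in $d$. On every input, the method stops after $O(\epsilon^{-1/(1+\eta)})$ iterations, where $\eta>0$ depends only on $d$. For $d\ge 15$ and all small $\epsilon$, we construct an input on which the method, initialized along the coordinate directions, needs $\Omega(\epsilon^{-1+(2/3)^L})$ iterations to reach an $\epsilon$-core set, where $L=\lfloor (d-1)/14\rfloor$. The implied constants depend only on $d$.

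**Key Words.** Löwner ellipsoids, core sets, column generation, lower bounds.

## 1. Introduction

Let $\mathcal S\subseteq\mathbb R^d$ be a set of $n$ points that affinely spans $\mathbb R^d$. Among the ellipsoids
$$\mathcal E_{Q,c}=\{p:(p-c)^TQ(p-c)\le 1\}$$
containing $\mathcal S$, exactly one has least volume. We denote it by MVEE($\mathcal S$). Computing it is dual to the D-optimal design problem of statistics (Refs. 1–3). A subset $\mathcal X\subseteq\mathcal S$ is an *$\epsilon$-core set* if
$$\operatorname{vol}\mathrm{MVEE}(\mathcal S)\le(1+\epsilon)\operatorname{vol}\mathrm{MVEE}(\mathcal X).$$

Kumar and Yildirim (Ref. 4) added an initialization to the Khachiyan algorithm (Ref. 5) and obtained an $\epsilon$-core set in $O(d^2/\epsilon)$ iterations for $\epsilon\in(0,1]$. In their concluding section, they proposed to study column generation and to bound the number of columns needed for a given accuracy.

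We consider the form of column generation that keeps its subproblems small. It solves the problem exactly on a working set, discards the interior points, and adds the farthest point of $\mathcal S$ (Algorithm 2.1 below). Methods of this kind are used for optimal design (Refs. 6–7) and, with various rules for adding and deleting points, for large ellipsoid problems (Refs. 8–9).

Each iteration gains at least as much as a Khachiyan step, so the $O(1/\epsilon)$ bound carries over. The closest analysis is that of Schmid, Seufert, and Bortz (Ref. 7). They prove an $O(1/\epsilon)$ bound for general design criteria, and a linear rate that depends on the pyramidal width of the input. The linear rates known for away-step methods (Refs. 10–11) also depend on the input. To our knowledge, $O(1/\epsilon)$ is the best previous bound for this method that holds uniformly over all inputs of a given dimension.

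The standard $\Omega(1/\epsilon)$ bounds for linear-oracle methods (Refs. 12–13) need a dimension that grows with $1/\epsilon$. The zigzagging examples of Canon and Cullum (Ref. 14) have fixed dimension, but concern a method that does not reoptimize. Pokutta (Ref. 15) gives a lower bound for full reoptimization over strongly convex sets, with all generated points retained. These results leave open whether Algorithm 2.1 converges at a uniform linear rate in fixed dimension.

Let $T_d(\epsilon)$ be the largest number of points that Algorithm 2.1 adds, counted with repetition, over all inputs in $\mathbb R^d$ and all choices that it allows. We prove that
$$T_d(\epsilon)=O\big(\epsilon^{-1/(1+\eta)}\big),\qquad \eta:=\frac1{3^D(D+1)!},\quad D:=\frac{(d+1)(d+2)}2, \tag{1}$$
and that, for $d\ge15$ and $\epsilon\to0$,
$$T_d(\epsilon)=\Omega\big(\epsilon^{-1+(2/3)^L}\big),\qquad L:=\lfloor(d-1)/14\rfloor. \tag{2}$$
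Thus the exponent 1 of Ref. 4 is not tight for this method in any fixed dimension, yet no smaller exponent is valid in all fixed dimensions.

Section 2 recalls the optimality conditions and states the algorithm. Section 3 proves (1), and Section 4 proves (2). Section 5 lists open problems.

**1.1. Notation.** The vector of ones is $e$, and $e_i$ is the $i$th unit vector. Norms are Euclidean for vectors and Frobenius for matrices. From now on, the constants in $O$, $\Omega$, and $\Theta$ depend only on $d$. So do the positive constants $c$ and $C$ in Section 3, which may change from line to line.

## 2. Formulations

Let $\mathcal X$ be a finite set that affinely spans $\mathbb R^d$. We use two standard descriptions of MVEE($\mathcal X$).

The first is the John condition (Refs. 1, 3). An ellipsoid $\mathcal E_{Q,c}\supseteq\mathcal X$ equals MVEE($\mathcal X$) if and only if there are weights $u_p\ge0$, vanishing at its interior points, such that
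$$\sum_{p\in\mathcal X}u_p(p-c)=0,\qquad \sum_{p\in\mathcal X}u_p(p-c)(p-c)^T=Q^{-1}. \tag{3}$$

The second uses the lifted points $q=(p,1)$; see Ref. 4, Section 2. Let $M(\mathcal X)$ be the positive-definite matrix minimizing $-\log\det M$ subject to $q^TMq\le1$ for all $p\in\mathcal X$. If MVEE($\mathcal X$) $=\mathcal E_{Q,c}$, then for every $p\in\mathbb R^d$,
$$q^TM(\mathcal X)q=\frac{1+d\,(p-c)^TQ(p-c)}{d+1}. \tag{4}$$
The volume of MVEE($\mathcal X$) is a fixed multiple of $\det M(\mathcal X)^{-1/2}$. Moreover,
$$M(\mathcal X)^{-1}=\sum\lambda_q\,qq^T,\qquad \lambda_q\ge0,\qquad \sum\lambda_q=d+1, \tag{5}$$
where the sums run over the boundary points in $\mathcal X$.

The Kumar–Yildirim initialization has $d$ rounds. Each round picks a nonzero direction orthogonal to the differences of the pairs selected so far, and selects a pair of points of $\mathcal S$ that maximize and minimize it. If $n\le2d$, it simply returns $\mathcal S$. By Lemma 3.1 of Ref. 4, the resulting set $\mathcal X_0$ satisfies
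$$\operatorname{vol}\mathrm{MVEE}(\mathcal S)\le d^{2d}\operatorname{vol}\mathrm{MVEE}(\mathcal X_0). \tag{6}$$

**Algorithm 2.1.** Column generation with discarding.

- Step 0. Compute $\mathcal X_0$ by the Kumar–Yildirim initialization. Set $t\leftarrow0$.
- Step 1. Compute $\mathcal E_t=\mathcal E_{Q_t,c_t}=\mathrm{MVEE}(\mathcal X_t)$.
- Step 2. Choose a set $\mathcal B_t\subseteq\mathcal X_t$ of boundary points of $\mathcal E_t$ with MVEE($\mathcal B_t$) $=\mathcal E_t$.
- Step 3. Find $p_t\in\mathcal S$ maximizing $(p-c_t)^TQ_t(p-c_t)$. Stop if the maximum is at most $(1+\epsilon)^{2/d}$.
- Step 4. Set $\mathcal X_{t+1}\leftarrow\mathcal B_t\cup\{p_t\}$ and $t\leftarrow t+1$. Go to Step 1.

Step 2 may keep all boundary points, or only the support of a solution of (3). Our bounds hold for every such choice. At termination, a dilation of $\mathcal E_t$ with $1+\epsilon$ times its volume contains $\mathcal S$, so $\mathcal X_t$ is an $\epsilon$-core set.

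## 3. Upper Bound

The usual analysis shows that $T$ iterations with violation at least $\delta$ gain $\Omega(\delta^2T)$ in the objective. We show that, in fixed dimension, the gain is superlinear in $T$.

**3.1. Basic Estimates.** Identify points with their liftings, and put
$$M_t:=M(\mathcal X_t)=M(\mathcal B_t),\qquad f_t:=-\log\det M_t,\qquad v_t:=q_t^TM_tq_t-1.$$
The sequence $f_t$ is nondecreasing. After a linear change of variables in $\mathbb R^{d+1}$, we may assume that $M(\mathcal S)=I$. Then $\|q\|\le1$ for every input point, and $f_t\le0$. Since $M_t/(1+v_t)$ is feasible for $\mathcal S$,
$$-f_t\le(d+1)v_t. \tag{7}$$

By (5), the trace of $M_t^{-1}$ is at most $d+1$. By (6), its determinant is at least $d^{-4d}$. Hence the eigenvalues of every $M_t$ lie in $[c,C]$. It follows that
$$\Gamma_{r,t}:=\operatorname{trace}(M_rM_t^{-1})-(d+1)-\log\det(M_rM_t^{-1})$$
lies between $c\|M_r-M_t\|^2$ and $C\|M_r-M_t\|^2$. If $\lambda^t_q$ are multipliers (5) for $\mathcal B_t$, then for all $r$ and $t$,
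$$\sum_{q\in\mathcal B_t}\lambda^t_q\,(q^TM_rq-1)=f_t-f_r+\Gamma_{r,t}. \tag{8}$$

For $r=t+1$, the left-hand side is nonpositive. Also, $v_t\le q_t^T(M_t-M_{t+1})q_t$. Therefore
$$f_{t+1}-f_t\ge c\|M_{t+1}-M_t\|^2\ge c\,v_t^2. \tag{9}$$

**3.2. Superlinear Progress.** Write $\dim[a,b]$ for the dimension of the affine hull of $M_a,\dots,M_b$, and put $\eta_k:=1/(3^k(k+1)!)$.

**Lemma 3.1.** Let $0\le k\le D$ and $\delta>0$. If $\dim[a,b]\le k$ and $v_t\ge\delta$ for $a\le t<b$, then
$$f_b-f_a\ge c\,\delta^2(b-a)^{1+\eta_k}.$$

**Proof.** We use induction on $k$. If $k=0$, then $a=b$ by (9). Let $k\ge1$ and $a<b$, and fix $t$ with $a<t\le b$.

Call a point of $\mathcal B_t$ *old* if it belongs to all of $\mathcal B_a,\dots,\mathcal B_t$. Every other point of $\mathcal B_t$ equals $q_s$ for some $s\in[a,t)$ and belongs to $\mathcal B_{s+1},\dots,\mathcal B_t$. Let $s_1<\dots<s_m$ be these entry times, and let $\lambda_1,\dots,\lambda_m$ be the corresponding multipliers at time $t$. We have $m\ge1$, since $f_t>f_a$.

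The affine function $M\mapsto q_{s_i}^TMq_{s_i}-1$ vanishes at $M_{s_i+1},\dots,M_t$, but not at $M_{s_i}$. Thus $\dim[s_i+1,t]<\dim[s_i,t]$. With $s:=s_1$, we obtain
$$m\le k,\qquad \dim[s+1,t]\le k-1.$$
Define
$$G:=\frac{f_t-f_s}{\delta^2(t-s)},\qquad R:=(t-s)\sqrt G.$$
Both are at least $c$ by (9). Applying (9) to iteration $s$ and the induction hypothesis to $[s+1,t]$ gives $G\ge c(t-s)^{\eta_{k-1}}$. Consequently,
$$R^2\le C\,G^{3/\eta_{k-1}}. \tag{10}$$

For $s\le r\le t$, we have $f_t-f_r\le\delta^2R^2$. By (9) and the Cauchy–Schwarz inequality, we also have $\|M_r-M_t\|\le C\delta R$.

Apply (8) with $r=s_i$. The old points and the points that entered before $s_i$ contribute zero. The point $q_{s_i}$ contributes at least $\lambda_i\delta$. Each later point satisfies $|q^TM_rq-1|=|q^T(M_r-M_t)q|\le C\delta R$. Hence
$$\lambda_i\le C\delta R^2+CR\sum_{j>i}\lambda_j.$$
Backward substitution yields $\Lambda:=\sum_i\lambda_i\le C\delta R^{k+1}$.

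Next, apply (8) with $r=a$. The old points again contribute zero, so
$$f_t-f_a\le\Lambda\|M_a-M_t\|-c\|M_a-M_t\|^2\le C\Lambda^2.$$
The left-hand side is at least $c\delta^2(t-a)$. Together with (10), this gives
$$t-a\le CR^{2k+2}\le C\,G^{1/\eta_k}.$$

We have shown that every $t\in(a,b]$ has an $s\in[a,t)$ with
$$f_t-f_s\ge c\,\delta^2(t-s)(t-a)^{\eta_k}.$$
Start from $t=b$, and replace $t$ by $s$ for as long as $t\ge(a+b)/2$. The resulting intervals do not overlap and have total length at least $(b-a)/2$. Summing over them proves the lemma. □

**Theorem 3.1.** For every $d$ and every $\epsilon\in(0,1]$, Algorithm 2.1 stops after $O(\epsilon^{-1/(1+\eta)})$ iterations, where $\eta$ is given by (1).

**Proof.** By (4), the algorithm stops as soon as
$$v_t\le\delta_0:=\frac d{d+1}\big[(1+\epsilon)^{2/d}-1\big],$$
and $\delta_0\ge c\epsilon$. Let $\delta=2^i\delta_0$ with $i\ge0$. The indices $t$ with $\delta<\min_{r\le t}v_r\le2\delta$ form an interval $[a,b)$. If it is nonempty, then $f_b-f_a\le2(d+1)\delta$ by (7).

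The symmetric matrices of order $d+1$ form a space of dimension $D$. Lemma 3.1 therefore gives $b-a\le C\delta^{-1/(1+\eta)}$. Summing over $i$ completes the proof. □

## 4. Lower Bound

We first show that Algorithm 2.1 can simulate a method for least-norm problems exactly. We then construct a least-norm problem on which that method is slow.

**4.1. Reduction from a Least-Norm Problem.** Let $\mathcal F$ be a finite family of affine functions $F(z)=F(0)-a_F^Tz$ on $\mathbb R^{d-1}$. For $\mathcal W\subseteq\mathcal F$, let $z(\mathcal W)$ be the point of least norm satisfying $F(z)\le0$ for all $F\in\mathcal W$.

**Algorithm 4.1.** Least-norm method with discarding.

- Step 0. Set $\mathcal W\leftarrow\emptyset$ and $z\leftarrow0$.
- Step 1. Find $F\in\mathcal F$ maximizing $F(z)$. Stop if $F(z)\le0$.
- Step 2. Add $F$ to $\mathcal W$, and set $z\leftarrow z(\mathcal W)$.
- Step 3. Delete the members of $\mathcal W$ that are negative at $z$. Go to Step 1.

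Call $\mathcal F$ *regular* if the following conditions hold.

- (R1) Every $F\in\mathcal F$ satisfies $1\le\|a_F\|\le3$ and $|F(0)|\le3$.
- (R2) In each nonterminal iteration, the maximizer is unique and the subproblem is feasible.
- (R3) After Step 3, the vectors $a_F$, $F\in\mathcal W$, are linearly independent, and $z=\sum_{F\in\mathcal W}\lambda_Fa_F$ with all $\lambda_F>0$ and $\sum\lambda_F\le2$.

The norm of $z$ increases strictly, so the run is finite.

**Lemma 4.1.** For each $d\ge3$, there is a $\tau>0$ with the following property. Let $\mathcal F$ be regular, with iterates $z_0=0,z_1,\dots,z_T$. Then there is a set $\mathcal S\subseteq\mathbb R^d$ of $|\mathcal F|+O(1)$ points such that every run of Algorithm 2.1 with $\epsilon=0$ and initial directions $e_1,\dots,e_d$ ends with $T+1$ ellipsoids whose volumes are proportional to
$$(1-\tau^4\|z_t\|^2)^{-1/2},\qquad t=0,\dots,T. \tag{11}$$

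**Proof.** We choose a small $\alpha>0$ and then a small $\tau>0$, both depending only on $d$. Define
$$\mathcal Y_0:=\{\pm e_1,\dots,\pm e_d\},\qquad \mathcal Y:=\mathcal Y_0\cup\Big\{\frac{e_i+e_j}{\sqrt{2-2\alpha}}:i<j<d\Big\}.$$
Let $A:=(1+\alpha)I-\alpha ee^T$ have order $d-1$. All iterates satisfy $\|z\|\le6$. For such $z$, put
$$Q(z):=\begin{bmatrix}A&\tau^2A^{1/2}z\\ \tau^2z^TA^{1/2}&1\end{bmatrix},\qquad \mathcal E(z):=\mathcal E_{Q(z),0}.$$
Every point of $\mathcal Y$ lies on the boundary of $\mathcal E(z)$, and $\det Q(z)=(1-\tau^4\|z\|^2)\det A$.

For $F\in\mathcal F$, let $h$ be the root near 1 of
$$h^2+\frac{\tau^2\|a_F\|^2}{4h^2}=1+\tau^3F(0),$$
and set $p_F:=\big(-\tfrac{\tau}{2h}A^{-1/2}a_F,\ h\big)$. Direct substitution gives
$$p_F^TQ(z)p_F-1=\tau^3F(z). \tag{12}$$
Let $\mathcal S:=\mathcal Y\cup\{p_F:F\in\mathcal F\}$. By (R1), we have $p_F=e_d+O(\tau)$ and $h^2=1-\tau^2\|a_F\|^2/4+O(\tau^3)<1$. Hence the coordinate directions are admissible in Step 0 and give $\mathcal X_0=\mathcal Y_0$.

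*The weights on $\mathcal Y$.* Even for $\alpha=0$, the pairs $(p,pp^T)$, $p\in\mathcal Y$, form a basis of the space of pairs $(b,U)$ with $U$ symmetric and $U_{id}=0$ for $i<d$. Indeed, $U_{ij}$ determines the coefficient of the point on the ray through $e_i+e_j$. Then $b_i$ and $U_{ii}$ determine the coefficients of $\pm e_i$.

For $\mathcal E(0)$, system (3) on $\mathcal Y$ therefore has a unique solution. Its weights are $(2-2\alpha)(A^{-1})_{ij}>0$ outside $\mathcal Y_0$ and $1/2+O(\alpha)$ on $\mathcal Y_0$. Thus $\mathcal E(0)=\mathrm{MVEE}(\mathcal Y)$, and no proper subset of $\mathcal Y$ has this MVEE.

*The initial phase.* Let $\mathcal Y_0\subseteq\mathcal X\subseteq\mathcal Y$. As $\alpha\to0$, MVEE($\mathcal X$) tends to the unit ball. By the linear independence just noted, its weights on $\mathcal Y_0$ tend to $1/2$. Fix $\alpha$ so small that these weights are positive for every such $\mathcal X$. Step 2 then keeps $\mathcal Y_0$.

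If $\mathcal X\ne\mathcal Y$, some point of $\mathcal Y$ lies outside MVEE($\mathcal X$). There are finitely many such sets $\mathcal X$, so its violation is bounded below independently of $\tau$. The violation of each $p_F$ is at most $O(\tau)$, since $e_d\in\mathcal X$. For small $\tau$, the algorithm therefore adds only points of $\mathcal Y$ until its working set equals $\mathcal Y$. This happens eventually, because the volume increases strictly.

*The simulation.* Suppose that the current ellipsoid is $\mathcal E(z)$ and the retained set is $\mathcal Y\cup\{p_F:F\in\mathcal W\}$, where $(z,\mathcal W)$ is the current pair of Algorithm 4.1. By (12), both algorithms stop, or both select the same $F$. Let $(z',\mathcal W')$ be the next pair. Then $\mathcal E(z')$ contains the new working set, and the boundary points of that set are $\mathcal Y\cup\{p_F:F\in\mathcal W'\}$.

We solve (3) on these points. The off-diagonal block of $Q(z')^{-1}$ is
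$$-\tau^2A^{-1/2}z'/(1-\tau^4\|z'\|^2).$$
Only the points $p_F$ contribute to this block, each with $-(\tau/2)A^{-1/2}a_F$ times its weight. By (R3), their weights are uniquely determined and equal
$$2\tau\lambda_F/(1-\tau^4\|z'\|^2)>0.$$
These weights sum to $O(\tau)$. The remaining equations determine the weights on $\mathcal Y$. They differ by $O(\tau)$ from those for $\mathcal E(0)$, so they are positive.

Hence the new ellipsoid is $\mathcal E(z')$. Since the weights are unique and positive, Step 2 must keep all of its boundary points. Induction completes the proof. □

**4.2. Construction.** We build $L$ counters, called *levels*. A level advances by replacing one pair of constraints with the next pair. To make it select the next pair and not a later one, we label the pairs by the following vectors. They come from a standard Cantor-set construction, related to the embeddings of Assouad (Ref. 16).

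**Lemma 4.2.** If $N$ is a power of 8, there are unit vectors $g_1,\dots,g_N\in\mathbb R^{12}$ such that $g_j^Tg_k=0$ whenever $j\not\equiv k\pmod 3$, and
$$0\le g_j^Tg_k\le1-\frac{|j-k|}{80N}\quad\text{for all } j,k. \tag{13}$$

**Proof.** Regard the base-8 digits of $j-1$, padded to $\log_8N$ places and listed from the most significant, as vectors $\sigma_1,\sigma_2,\ldots\in\{0,1\}^3$. Put $b_j:=\sum_ir^i\sigma_i$ with $r:=8^{-1/2}$. Since $r/(1-r)<0.55$, we have $\|b_j\|<1$.

If the digits for $j$ and $k$ first differ in place $i$, then $\|b_j-b_k\|\ge0.45\,r^i$ and $|j-k|\le8Nr^{2i}$. Hence $\|b_j-b_k\|^2\ge|j-k|/(40N)$.

Split $\mathbb R^{12}$ into three blocks of size four. Let $g_j$ equal $\big(b_j,\sqrt{1-\|b_j\|^2}\big)$ in block $j\bmod3$ and vanish elsewhere. The claims follow from $1-g_j^Tg_k=\|g_j-g_k\|^2/2$. □

Let $\kappa:=100$ and $s_1:=1$, and let $\rho_1>0$ be sufficiently small in terms of $L$. Define
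$$\rho_{l+1}:=\kappa^2\rho_l^{2/3},\qquad s_{l+1}:=\kappa^{-4}\rho_ls_l,\qquad l=1,\dots,L-1.$$
Then
$$\rho_l=\Theta\big(\rho_1^{(2/3)^{l-1}}\big),\qquad s_{l+1}\rho_{l+1}^3=\kappa^2s_l\rho_l^3. \tag{14}$$
Put $\Delta_l:=10\rho_l^4$, and let $N_l$ be the largest power of 8 not exceeding $1/(4000\rho_l)$. Thus
$$N_l=\Theta(1/\rho_l),\qquad N_l\Delta_l\le\rho_l^3/400. \tag{15}$$

Split $z\in\mathbb R^{14L}$ into $L$ blocks. Write block $l$ as $s_l(y_l,x_l,w_l)$, where $y_l,w_l\in\mathbb R$ and $x_l\in\mathbb R^{12}$. The levels are coupled only through the affine functions
$$\theta_1:=\kappa\rho_1^3,\qquad \theta_l:=\kappa\rho_l^3\big(2w_{l-1}/\rho_{l-1}^2-1\big)\quad(l\ge2). \tag{16}$$

We omit the index $l$ when discussing a single level. Take $g_1,\dots,g_N$ from Lemma 4.2, set $g_{N+1}=g_{N+2}=0$, and let $\chi_j:=j\bmod2$. Define
$$\psi_j:=1+j\Delta+\theta-y+\rho^2(g_{j+1}^Tx-\chi_jw),\qquad 0\le j\le N.$$
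The constraint functions of the level are
$$\phi_{\rm off}:=1-y,\qquad \phi_0:=2\psi_0,$$
$$\phi_j^+:=\psi_j-\rho\,g_j^Tx,\qquad \phi_j^-:=\psi_j+g_j^Tx,\qquad 1\le j\le N.$$
The family $\mathcal F$ consists of the functions $s_l\phi$, regarded as functions of $z$, where $\phi$ ranges over the constraints of level $l$ and $1\le l\le L$.

The gradient of $s_l\phi$ in block $l$ equals the gradient of $\phi$ in $(y,x,w)$. Its gradient in block $l-1$ is $O(\rho_{l-1})$. Hence (R1) holds for small $\rho_1$.

Put $\mathcal G_0:=\{\phi_0\}$ and $\mathcal G_j:=\{\phi_j^+,\phi_j^-\}$. We give names to the following *states* of a level.

| State | Constraints of the level in $\mathcal W$ |
|---|---|
| empty | none |
| off | $\phi_{\rm off}$ |
| $(j,0)$, $0\le j\le N$ | $\mathcal G_j$ |
| $(j,1)$, $0\le j<N$ | $\mathcal G_j\cup\{\phi_{j+1}^+\}$ |

In the last two cases, the level is *running with index $j$*. Level 1 is always *enabled*. Level $l+1$ is enabled if level $l$ is running with an odd index, and is *disabled* otherwise.

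An enabled level will count up to $N$, and a disabled level will reset. Each level thus forces the next to repeat its whole run many times. This use of repetition is in the spirit of Klee and Minty (Ref. 17).

**4.3. Analysis of the Construction.** We first solve the subproblems.

**Lemma 4.3.** Assign any state to each level, and let $\mathcal W$ be the resulting set. Then all members of $\mathcal W$ vanish at $z(\mathcal W)$, and the conclusions of (R3) hold. At this point, each level satisfies the following.

(a) We have $|w|\le2\rho^2$. Moreover, $\theta/\rho^3\in[94,106]$ if the level is enabled, and $-\theta/\rho^3\in[94,106]$ otherwise.

(b) If the level is empty, then $(y,x)=(0,0)$. If it is off, then $(y,x)=(1,0)$.

(c) If it is running with index $j$, then $\psi_j=0$ and $y=1+\theta+j\Delta+O(\rho^4)$. In state $(j,0)$, we have $x=-\rho^2y\,g_{j+1}$. In state $(j,1)$, we have
$$x=\xi g_{j+1}-\rho^2u\,g_{j+2}, \tag{17}$$
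where $7\rho^3\le\xi\le13\rho^3$ and $0<u\le4\rho$.

**Proof.** We construct a solution of the optimality conditions. For each level, take unknowns in the box
$$0\le y\le3/2,\qquad |u|\le4\rho,\qquad |\xi|\le2\rho^2,\qquad |w|\le2\rho^2.$$
On the product of these boxes, $|\theta|\le5\kappa\rho^3$ at every level. Let $y'$ denote the variable $y$ of the next level if that level exists and is running, and let $y':=0$ otherwise.

For an empty or off level, set $x=0$ and impose $y=0$ or $y=1$, respectively. Also impose $u=\xi=0$ and $w=-2\rho^2y'/\kappa$.

For a level running with index $j$, define $x$ by (17) and impose
$$y=1+j\Delta+\theta+\rho^2(g_{j+1}^Tx-\chi_jw), \tag{18}$$
$$w=\rho^2\big[\chi_j(y-u)+\chi_{j+1}u-2y'/\kappa\big]. \tag{19}$$
In state $(j,0)$, also impose $u=0$ and $\xi=-\rho^2y$. In state $(j,1)$, impose instead
$$u=\frac{\xi+\rho^2y}{\rho+\rho^2},\qquad \xi=\frac{\Delta-\rho^4u\|g_{j+2}\|^2-\rho^2(\chi_{j+1}-\chi_j)w}{\rho+\rho^2}. \tag{20}$$

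For small $\rho_1$, the right-hand sides map the product of the boxes continuously into itself. In particular, the last expression lies in $[7\rho^3,13\rho^3]$. The Brouwer fixed-point theorem gives a solution.

At this solution, every running level has $y=1+O(\rho^3)$, and $u>0$ in state $(j,1)$. The value $w/\rho^2$ is within $3/\kappa$ of $\chi_j$ for a running level, and within $3/\kappa$ of zero otherwise. With (16), this gives (a)–(c) at the constructed point.

Equation (18) says that $\psi_j=0$. For $j\ge1$, Lemma 4.2 gives $g_j^Tx=0$. Thus the members of $\mathcal G_j$ vanish. The second equation in (20) says that $\phi_{j+1}^+=\psi_j$. Hence every member of $\mathcal W$ vanishes.

It remains to give multipliers. We have $\psi_0=\phi_0/2$ and $\psi_j=(\phi_j^++\rho\phi_j^-)/(1+\rho)$ for $j\ge1$. For a running level, use these identities to write
$$(y-u)\psi_j+u\,\phi_{j+1}^+=\sum\mu_\phi\phi,$$
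where the coefficients $y-u$ and $u$ are evaluated at the fixed point, and the second term is absent in state $(j,0)$. All the $\mu_\phi$ are positive. For an off level, take $\mu_\phi=1$. Give $s_l\phi$ the multiplier $s_l\mu_\phi$. These multipliers sum to at most 2.

Consider block $l$ of $\sum\lambda_Fa_F$, divided by $s_l$. If level $l$ is running, it contributes
$$\Big(y,\ \ [(\rho+\rho^2)u-\rho^2y]\,g_{j+1}-\rho^2u\,g_{j+2},\ \ \rho^2[\chi_j(y-u)+\chi_{j+1}u]\Big).$$
If it is off, it contributes $(1,0,0)$. Level $l+1$ contributes only to the last coordinate, by the amount
$$-\Big(\frac{s_{l+1}}{s_l}\Big)^2\,\frac{2\kappa\rho_{l+1}^3}{\rho_l^2}\,y'=-\frac{2\rho_l^2y'}{\kappa}.$$
In every case the total is $(y,x,w)$. Thus $z=\sum\lambda_Fa_F$, and the constructed point is $z(\mathcal W)$.

Finally, only level $l$ involves $(y_l,x_l)$, so linear independence can be checked one level at a time. In a linear dependence, the components along $y$ and $g_{j+1}$ force the coefficient of $\phi_{j+1}^+$, if present, to vanish. The components along $y$ and $g_j$ then force the others to vanish. □

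**Lemma 4.4.** In the setting of Lemma 4.3, the following table gives the unique most violated constraint of each level.

| State | Level is | Most violated | Next state |
|---|---|---|---|
| empty | either | $\phi_0$ | $(0,0)$ |
| off | enabled | $\phi_0$ | $(0,0)$ |
| off | disabled | none | |
| $(j,0)$, $j<N$ | enabled | $\phi_{j+1}^+$ | $(j,1)$ |
| $(j,1)$ | enabled | $\phi_{j+1}^-$ | $(j+1,0)$ |
| $(N,0)$ | enabled | none | |
| running | disabled | $\phi_{\rm off}$ | off |

Its value is at least 1 in the first row, and lies in $[\rho^3/2,\,212\rho^3]$ in the other rows that list one. If Algorithm 4.1 adds this constraint, the level moves to the listed state and all other levels keep their states.

**Proof.** For an empty level, $\phi_0=2+O(\rho^3)$, and all other constraints equal $1+O(\rho^3)$. For an off level, $\phi_0=2\theta$, and every $\phi_k^\pm$ is within $\rho^3$ of $\theta$. This settles the first three rows.

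Let the level be running with index $j$. We have $\psi_j=0$, $\|x\|\le2\rho^2$, $|w|\le2\rho^2$, and $\|g_{k+1}-g_{j+1}\|\le\sqrt2$. Therefore
$$|\psi_k-(k-j)\Delta|\le5\rho^4=\Delta/2,\qquad 0\le k\le N. \tag{21}$$
In particular, $\phi_0\le0$. In state $(N,0)$, we have $x=0$, so $\phi_k^\pm=\psi_k\le0$ for all $k$.

Now let $j<N$. In state $(j,0)$, write $\phi_k$ for $\phi_k^+$ and put $\sigma:=\rho^3y$. In state $(j,1)$, write $\phi_k$ for $\phi_k^-$ and put $\sigma:=\xi$. In both cases, $\rho^3/2\le\sigma\le13\rho^3$. Lemma 4.3(c) gives
$$\phi_k\le\psi_k+\sigma\,g_k^Tg_{j+1},\qquad 1\le k\le N,$$
with equality for $k=j+1$. Thus $\rho^3/2\le\phi_{j+1}\le14\rho^3$. For $m:=|k-j-1|\ge1$, inequalities (13), (15), and (21) yield
$$\phi_{j+1}-\phi_k\ge\frac{\sigma m}{80N}-(m+1)\Delta\ge\frac52m\Delta-2m\Delta>0.$$
Each constraint with the opposite superscript is at most $\psi_k+4\rho^4<\rho^3/2$.

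Finally, $\phi_{\rm off}=-\theta-j\Delta+O(\rho^4)$. This is negative if the level is enabled, and lies in $[93\rho^3,107\rho^3]$ otherwise. This proves the third column and the bounds on the values.

For the transitions, let $\mathcal W'$ correspond to the new assignment of states. It is contained in the enlarged working set. It suffices to show that the constraints of $\mathcal W\setminus\mathcal W'$ are negative at $z(\mathcal W')$. That point then solves the enlarged subproblem, and Step 3 leaves exactly $\mathcal W'$.

A level's own transition does not change whether it is enabled. Three transitions remove constraints.

- From off to $(0,0)$, the level is enabled, so $\phi_{\rm off}<0$ at the new point.
- From running to off, the level is disabled, so all its constraints other than $\phi_{\rm off}$ are negative at the new point.
- From $(j,1)$ to $(j+1,0)$, the new $x$ is a multiple of $g_{j+2}$. Each member of $\mathcal G_j$ therefore takes the value $\psi_j$ or $2\psi_j$. This is negative by (21), applied with index $j+1$. □

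**4.4. Iteration Count.** We can now prove (2).

**Theorem 4.1.** Let $d\ge15$ and $L=\lfloor(d-1)/14\rfloor$. For every sufficiently small $\epsilon>0$, there is a set $\mathcal S\subseteq\mathbb R^d$ of $O(\epsilon^{-1/3})$ points with the following property. In every run of Algorithm 2.1 with initial directions $e_1,\dots,e_d$, none of the first
$$\Omega\big(\epsilon^{-1+(2/3)^L}\big)$$
working sets is an $\epsilon$-core set.

**Proof.** Regard the family $\mathcal F$ of Section 4.2 as a family on $\mathbb R^{d-1}$ by adding unused coordinates. We follow Algorithm 4.1 using Lemma 4.4.

An empty level has largest violation $s_l(2+O(\rho_l^3))$. By (14), this exceeds every violation at a nonempty level when $\rho_1$ is small. The first $L$ iterations therefore put levels $1,\dots,L$, in this order, into state $(0,0)$.

Afterwards, the largest violation at level $l$, if there is one, lies between $s_l\rho_l^3/2$ and $212s_l\rho_l^3$. By (14), these ranges are disjoint and increase with $l$. The algorithm thus always acts on the last level that has a violated constraint. Together with Lemmas 4.3 and 4.4, this shows that $\mathcal F$ is regular.

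Call a passage of a level through $(0,0),(0,1),(1,0),\dots,(N,0)$ a *sweep*. Level 1 is always enabled, so it completes exactly one sweep.

Suppose that level $l<L$ moves from $(j,1)$ to $(j+1,0)$ during a sweep, with $j$ even. Just before this move, level $l+1$ is disabled and has no violated constraint, so it is off. The move enables it. When level $l$ next acts, level $l+1$ again has no violated constraint, so it is in state $(N_{l+1},0)$. It has therefore completed a sweep in between. Hence each sweep of level $l$ contains $N_l/2$ sweeps of level $l+1$.

Let $t^*$ be the iteration at which level 1 reaches $(N_1/2,0)$. By (14) and (15),
$$t^*\ge\frac12\prod_{l=1}^L\frac{N_l}2=\Omega\Big(\rho_1^{-3[1-(2/3)^L]}\Big). \tag{22}$$

We next estimate the gap at time $t^*$. For $l\ge2$, we have $s_l=O(\rho_1)$ and $s_l\rho_l^3=O(\rho_1^3)$. Whenever all levels are nonempty and level 1 has index $j$, Lemma 4.3 therefore gives
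$$\|z\|^2=(1+\theta_1+j\Delta_1)^2+\sum_{l\ge2}s_l^2+O(\rho_1^4).$$
Comparing the final iterate, where $j=N_1$, with iterate $t^*$, we obtain
$$\|z_T\|^2-\|z_{t^*}\|^2\ge N_1\Delta_1-O(\rho_1^4)=\Omega(\rho_1^3).$$

Let $\mathcal S$ be the set given by Lemma 4.1. It has $O(1/\rho_1)$ points, and the last ellipsoid of the run with $\epsilon=0$ is MVEE($\mathcal S$). By (11), its volume is at least $1+c_d\rho_1^3$ times that of the ellipsoid corresponding to $z_{t^*}$, where $c_d>0$ depends only on $d$. All earlier ellipsoids have smaller volume.

Choose $\rho_1:=(2\epsilon/c_d)^{1/3}$. Then no working set up to that iteration is an $\epsilon$-core set, and (22) gives the stated count. □

**Remark 4.1.** Theorem 4.1 concerns the true volume ratio. No valid stopping test can therefore end the run sooner than this bound.

**Remark 4.2.** On the same inputs, a method that never discards a point stops after at most $n=O(\epsilon^{-1/3})$ iterations. For $d\ge29$, Algorithm 2.1 needs $\Omega(\epsilon^{-5/9})$ iterations. Discarding thus increases the iteration count on these inputs by a polynomial factor.

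## 5. Conclusions and Future Work

We have bounded the number of columns generated when the subproblems are solved exactly and interior points are discarded. Let $\gamma_d$ be the infimum of the exponents $\gamma\ge0$ with $T_d(\epsilon)=O(\epsilon^{-\gamma})$. Theorems 3.1 and 4.1 give
$$\frac1{1+3^D(D+1)!}\ \le\ 1-\gamma_d\ \le\ (2/3)^{\lfloor(d-1)/14\rfloor}.$$
Thus $\gamma_d<1$ for every $d$, while $\gamma_d$ tends to 1 at least exponentially fast.

The two bounds do not determine $\gamma_d$. They place $\log[1/(1-\gamma_d)]$ between constant multiples of $d$ and $d^2\log d$. Our construction varies only one row and column of $Q$, and using the remaining entries might narrow this gap. We also do not know whether $\gamma_d>0$ for $2\le d\le14$. Finally, the constants in the construction are extreme, so it does not predict behavior at practical accuracies. It would be useful to know whether slow runs survive small random perturbations of the input.
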